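# A CRITICAL CONSTANT IN KIRK'S FIXED POINT THEOREM FOR MAPPINGS OF ASYMPTOTICALLY STRICT PSEUDO-CONTRACTIVE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous self-mappings of a bounded closed convex subset of a Hilbert space which satisfy the asymptotic $\kappa$-strict pseudo-contraction inequality uniformly in one of its two variables. For $\kappa=0$ they have fixed points by Kirk's theorem. We prove that this remains true for $\kappa<(\pi^2-4)/(\pi^2+4)=0.423\ldots$, also for commutative semigroups, and that it fails for $\kappa$ sufficiently close to $1$, even for uniformly Lipschitzian mappings. Thus there is a critical constant strictly between $0$ and $1$; its exact value is not determined. For amenable semigroups of continuous mappings we show that the critical constant is exactly $1/3$.

**Key Words and Phrases:** Fixed point, asymptotically strict pseudo-contraction, asymptotically nonexpansive type, uniformly Lipschitzian mapping, amenable semigroup, variational inequality.

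**2020 Mathematics Subject Classification:** 47H09, 47H10, 47H20, 47J20.

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $\kappa\in[0,1)$. For $T:C\to C$, let $F(T)$ be its fixed point set and put
$$e_T(x,y)=\|Tx-Ty\|^2-\|x-y\|^2-\kappa\|(I-T)x-(I-T)y\|^2 .$$
The condition $e_T\le0$ defines the *$\kappa$-strict pseudo-contractions* of Browder and Petryshyn [4]. Following work of Kim and Xu [9], Sahu, Xu and Yao [14] called $S:C\to C$ an *asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense* if
$$\lim_{n\to\infty}\ \sup_{x,y\in C}e_{S^n}(x,y)=0. \tag{1.1}$$
Their definition also allows a factor $1+\gamma_n\to1$ in front of $\|x-y\|^2$, which makes no difference on a bounded set. We study the following larger class.

**Definition 1.1.** *A mapping $S:C\to C$ is of asymptotically $\kappa$-strict pseudo-contractive type, briefly of type $\kappa$, if*
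$$\lim_{n\to\infty}\ \sup_{y\in C}e_{S^n}(x,y)=0,\quad\text{for each }x\in C. \tag{1.2}$$

Convergence theorems for (1.1) usually assume that a solution exists. For instance, the hybrid extragradient method of Ceng and Huang [5] requires $F(S)\cap\Omega(A,C)\ne\emptyset$, where
$$\Omega(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$
In these theorems $\kappa$ only affects the choice of weights. It is also irrelevant to the existence of fixed points of a strict pseudo-contraction $T$, because $\kappa I+(1-\kappa)T$ is nonexpansive. This substitution does not commute with taking powers, however, so it does not settle existence under asymptotic hypotheses.

The mappings of type $0$ are those of asymptotically nonexpansive type, and Kirk [10] proved that the continuous ones have fixed points. Barroso and da Silva [2] recently gave a Hölder version of his theorem. The mappings of [9] have asymptotic Lipschitz constant at most $(1+\kappa)/(1-\kappa)$, so Lifshitz's bound $\sqrt2$ [11] covers $\kappa<3-2\sqrt2=0.171\ldots$ for that subclass. Semigroup versions of Lifshitz's theorem appear in [7, 8]. Zhou [16] obtained fixed points of asymptotic pseudo-contractions which are uniformly Lipschitzian and uniformly asymptotically regular.

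We show that the validity of Kirk's theorem depends on the size of $\kappa$. Put
$$\kappa_0=\frac{\pi^2-4}{\pi^2+4}=0.423\ldots$$

- If $\kappa<\kappa_0$, every continuous mapping of type $\kappa$ has a fixed point. The same holds for commutative semigroups of continuous mappings (Section 3).
- For $\kappa$ sufficiently close to $1$, some $C$ admits a uniformly Lipschitzian mapping of type $\kappa$ with $\inf_{n\ge1}\inf_{x\in C}\|x-S^nx\|>0$ (Section 4).
- Every amenable semigroup of type $\kappa$ consisting of continuous mappings has a common fixed point if and only if $\kappa<1/3$ (Section 5).

The counterexamples concern the one-variable condition (1.2), and not (1.1). We do not close the gap between the first two statements. Section 6 gives conditions under which the existence hypothesis of [5] holds automatically.

The use of invariant means follows Takahashi [15] and [8]. The value $\kappa_0$ solves $(1+\kappa)/(1-\kappa)=(\pi/2)^2$, and our arc length argument was suggested by Baillon's fixed point free mapping with uniform Lipschitz constant $\pi/2$ [1]. Both counterexamples use a Hilbert space version of Milnor's infinite join [13].

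## 2. Preliminaries

Write $t_+=\max\{t,0\}$, and let $P_D$ denote the metric projection onto a closed convex set $D$. Expanding squares gives, with $d=(I-T)x-(I-T)y$,
$$\|\kappa(x-y)+(1-\kappa)(Tx-Ty)\|^2=\|x-y\|^2+(1-\kappa)e_T(x,y), \tag{2.1}$$
$$(1-\kappa)\|d\|^2=2\langle d,x-y\rangle+e_T(x,y). \tag{2.2}$$

Let a semigroup $\Sigma$ act on $C$ by mappings $S_s$, with $S_{st}=S_sS_t$, and put
$$c_s(x)=\sup_{y\in C}e_{S_s}(x,y)\in[0,(\operatorname{diam}C)^2].$$
The action is of *type $\kappa$* if $\inf_t\sup_s c_{ts}(x)=0$ for each $x\in C$. For the powers of one mapping this is (1.2).

A *mean* is a positive linear functional $\mu$ on $\ell^\infty(\Sigma)$ with $\mu(1)=1$. It is *left invariant* if $\mu_sf(ts)=\mu_sf(s)$ for all $f$ and $t$, where the subscript indicates the variable averaged. The semigroup is *left amenable* if such a mean exists, and *amenable* if some mean is invariant on both sides. Commutative semigroups are amenable [6].

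Fix a left invariant mean $\mu$ and an action of type $\kappa$. Then
$$\mu_sc_s(x)=0,\quad\text{for all }x\in C. \tag{2.3}$$
Means of bounded vector-valued functions are taken in the weak sense; they lie in the closed convex hull of the range.

Let $\mathcal H$ be the Hilbert space obtained from the bounded functions $f:\Sigma\to H$, with $\langle f,g\rangle=\mu_s\langle f(s),g(s)\rangle$, by factoring out null vectors and completing. We identify $H$ with the constant functions and write $\hat x(s)=S_sx$. The formula $(U_tf)(s)=f(ts)$ defines linear isometries of $\mathcal H$ with $U_{at}=U_tU_a$. Let $Q$ be the orthogonal projection onto the space $\mathcal N$ of their common fixed vectors. Note that $H\subset\mathcal N$.

Part (i) of the next lemma is Birkhoff's ergodic theorem [3].

**Lemma 2.1.** *Let $f\in\mathcal H$.*

(i) *$QU_t=U_tQ=Q$, and $Qf$ lies in the closed convex hull of $\{U_tf:t\in\Sigma\}$.*

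(ii) $\mu_t\|U_tf-f\|^2\le2\|f\|^2$.

*Proof.* A linear contraction and its adjoint have the same fixed vectors, which gives the identities in (i). The closed convex hull is invariant under each $U_t$, so its element of least norm lies in $\mathcal N$. That element is $Qf$, since $Q$ is constant on the hull.

For (ii), put $h=\mu_tU_t^*f$. Then $U_a^*h=\mu_tU_{at}^*f=h$, so $h\in\mathcal N$. Hence $\|h\|^2=\mu_t\langle f,U_th\rangle=\langle f,h\rangle$, and therefore $\mu_t\langle f,U_tf\rangle=\langle h,f\rangle\ge0$. □

The following lemma adapts the demiclosedness argument of [9, 14].

**Lemma 2.2.** (i) *Suppose that $\{x_i\}\subset C$ and $\|U_t\hat x_i-\hat x_i\|\to0$ for each $t$. Then some $z\in C$ satisfies*
$$(1-\kappa)\|z-S_tz\|^2\le c_t(z),\quad\text{for all }t\in\Sigma. \tag{2.4}$$

(ii) *If each $S_t$ is continuous, then every $z$ satisfying (2.4) is a common fixed point, and the set of common fixed points is closed and convex.*

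*Proof.* (i) After passing to a subsequence, $z_i=\mu_sS_sx_i$ converges weakly to some $z\in C$. Apply (2.2) to $S_t$ and the pair $z,S_sx_i$, and take $\mu_s$. Since $C$ is bounded and $\mu_s\|S_sx_i-S_{ts}x_i\|^2\to0$, we obtain
$$(1-\kappa)\|z-S_tz\|^2\le2\langle z-S_tz,z-z_i\rangle+c_t(z)+o(1).$$
Now let $i\to\infty$.

(ii) Fix $a\in\Sigma$. By (2.3), (2.4) and left invariance,
$$\mu_t\big(\|z-S_tz\|^2+\|z-S_aS_tz\|^2\big)=0.$$
Thus $S_{t_k}z\to z$ and $S_aS_{t_k}z\to z$ along some sequence, so $S_az=z$.

If $p$ is a common fixed point and $z\in C$, then (2.2) gives
$$(1-\kappa)\|z-S_tz\|^2\le2\langle z-S_tz,z-p\rangle+c_t(z).$$
Averaging over $p$ proves (2.4) for every convex combination $z$ of common fixed points. Closedness follows from continuity. □

**Lemma 2.3.** (Lin and Sternfeld [12]) *Every noncompact closed convex subset $D$ of a Banach space admits a Lipschitz mapping $f:D\to D$ with $\inf_{x\in D}\|x-f(x)\|>0$.*

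We now introduce the sets used in the counterexamples. Let $\Lambda=\{1,2,\ldots\}\times\{0,1,\ldots\}$ and $H_0=\ell^2(\Lambda)$, with basis $\{\mathbf e_{m,i}\}$ and positive cone $H_0^+$. We regard vectors as matrices with rows $m$ and columns $i$. Put
$$Z=\{z\in H_0^+:\text{each row of }z\text{ has at most one nonzero entry}\},$$
$$X=\{\xi\in Z:\|\xi\|=1\}.$$
Let $\sigma$ be the linear isometry given by $\sigma\mathbf e_{m,i}=\mathbf e_{m,i+1}$. Then $\sigma X\subset X$, and
$$\xi\text{ and }\sigma^n\xi\text{ have disjoint supports, for all }\xi\in X,\ n\ge1. \tag{2.5}$$
Define $R:H_0^+\to Z$ by
$$(Rx)_{m,i}=\Big(x_{m,i}-\sup_{k\ne i}x_{m,k}\Big)_+ .$$
Then $0\le Rx\le x$, and $R$ is the identity on $Z$. Each row of $Rx-Ry$ has at most two nonzero entries, each bounded in modulus by twice the norm of that row of $x-y$. Hence $R$ is Lipschitz.

**Lemma 2.4.** (i) *There is a Lipschitz mapping $\rho$ of $\ell^2$ into its unit sphere such that $\rho(b)=b/\|b\|$ whenever $\|b\|\ge1$.*

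(ii) *There is a Lipschitz retraction $\Gamma:H_0^+\to X$.*

*Proof.* Take $f$ from Lemma 2.3 for $D=\{b\in\ell^2:b\ge0,\ \|b\|\le1/4\}$, and put
$$h(b)=\min\{1,(2-2\|b\|)_+\}\,f(P_Db),\quad b\in\ell^2.$$
This mapping is Lipschitz, has nonnegative coordinates $h_m$, and vanishes for $\|b\|\ge1$. If $\|b\|\ge1/2$, then $\|b-h(b)\|\ge1/4$. Otherwise $\|b-h(b)\|\ge\|P_Db-f(P_Db)\|$. Thus $\inf_b\|b-h(b)\|>0$, and normalizing $b-h(b)$ proves (i).

For $z\in Z$, put $\beta(z)_m=\sum_{i\ge1}z_{m,i}-z_{m,0}$. The mapping $\beta:Z\to\ell^2$ is $\sqrt2$-Lipschitz and preserves norms. Let
$$z^*=R\Big(z+\sum_m h_m(\beta(z))\,\mathbf e_{m,0}\Big).$$
Row $m$ of $z^*$ has norm $|\beta(z)_m-h_m(\beta(z))|$, so $\inf_{z\in Z}\|z^*\|>0$. Also $z^*=z$ on $X$. Hence $\Gamma x=(Rx)^*/\|(Rx)^*\|$ has the required properties. □

## 3. Fixed Point Theorem

This section extends Kirk's theorem in Hilbert space to all $\kappa<\kappa_0$. No asymptotic regularity and no rate of convergence in (1.2) are assumed.

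**Theorem 3.1.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space and let $0\le\kappa<\kappa_0$.*

(i) *If $S:C\to C$ is of type $\kappa$, then $S^nz\to z$ for some $z\in C$. If some power $S^N$, $N\ge1$, is continuous, then $Sz=z$.*

(ii) *Every action of type $\kappa$ of a commutative semigroup by continuous self-mappings of $C$ has a common fixed point.*

*Proof.* Consider an action of type $\kappa$ of a commutative semigroup, for the moment without continuity. We proceed in three steps.

**Step 1.** *A bound on the length of the image of a segment.*

Put $Px=Q\hat x$ and $\Phi x=\hat x-Q\hat x$. Commutativity gives $\widehat{S_tx}=U_t\hat x$, so
$$PS_tx=Px,\qquad\Phi S_tx=U_t\Phi x. \tag{3.1}$$
Let $Wx=\kappa x+(1-\kappa)Px\in\mathcal N$. Take the mean of (2.1) with $T=S_s$. By (2.3) and orthogonality,
$$\|Wx-Wy\|^2+(1-\kappa)^2\|\Phi x-\Phi y\|^2\le\|x-y\|^2. \tag{3.2}$$
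Let $\ell(y,z)$ be the length of the curve obtained by restricting $\Phi$ to $[y,z]$. Apply (3.2) to the pieces of a partition of this segment and use the triangle inequality in $\mathbf R^2$. This gives
$$\|Wy-Wz\|^2+(1-\kappa)^2\ell(y,z)^2\le\|y-z\|^2. \tag{3.3}$$

**Step 2.** *The number $r=\inf_{x\in C}\|\Phi x\|$ is zero.*

Suppose that $r>0$. The projection onto the ball of radius $r$ in $\mathcal H$ is nonexpansive and maps $\Phi(C)$ radially into its boundary. Therefore
$$\ell(y,z)\ge r\,\theta(y,z), \tag{3.4}$$
where $\theta(y,z)\in[0,\pi]$ is the angle between $\Phi y$ and $\Phi z$.

Fix $x\in C$ and $\varepsilon>0$. Since $Q\Phi x=0$, Lemma 2.1 provides finitely many $t_j\in\Sigma$ and convex weights $\alpha_j$ with
$$\Big\|\sum_j\alpha_jU_{t_j}\Phi x\Big\|\le\varepsilon\|\Phi x\|.$$
For $s\in\Sigma$, put $y_j=S_{st_j}x$, $z=\sum_j\alpha_jy_j$ and $\theta_j=\theta(y_j,z)$. By (3.1),
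$$\sum_j\alpha_j\cos\theta_j=\frac{\langle U_s\sum_j\alpha_jU_{t_j}\Phi x,\Phi z\rangle}{\|\Phi x\|\,\|\Phi z\|}\le\varepsilon .$$
The derivative of $\theta^2+\pi\cos\theta$ is nonpositive on $[0,\pi/2]$ and nonnegative on $[\pi/2,\pi]$. Thus $\theta^2\ge\pi^2/4-\pi\cos\theta$, and
$$\sum_j\alpha_j\theta_j^2\ge\frac{\pi^2}4-\pi\varepsilon. \tag{3.5}$$
Since $Py_j=Px$ and $\sum_j\alpha_j(y_j-z)=0$, we also have
$$\sum_j\alpha_j\|Wy_j-Wz\|^2=\kappa^2\sum_j\alpha_j\|y_j-z\|^2+(1-\kappa)^2\|Px-Pz\|^2.$$
Combining this with (3.3)–(3.5) yields
$$r^2\Big(\frac{\pi^2}4-\pi\varepsilon\Big)\le\frac{1+\kappa}{1-\kappa}\sum_j\alpha_j\|y_j-z\|^2.$$
The mean over $s$ of the last sum equals
$$\sum_j\alpha_j\Big\|U_{t_j}\Phi x-\sum_i\alpha_iU_{t_i}\Phi x\Big\|^2\le\|\Phi x\|^2.$$
Letting $\varepsilon\to0$ and taking the infimum over $x$, we get $\pi^2/4\le(1+\kappa)/(1-\kappa)$. This contradicts $\kappa<\kappa_0$.

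**Step 3.** *Conclusion.*

Since $\|U_t\hat x-\hat x\|\le2\|\Phi x\|$, Step 2 and Lemma 2.2 give a point $z$ satisfying (2.4), and they prove (ii). For a single mapping, (2.4) and (1.2) give $S^nz\to z$. If $S^N$ is continuous, then $S^Nz=z$, and hence $Sz=S^{kN+1}z\to z$ as $k\to\infty$. □

## 4. A Mapping without Fixed Points

We now show that some restriction on $\kappa$ is necessary.

**Theorem 4.1.** *There are a nonempty bounded closed convex subset $C$ of a separable real Hilbert space and a mapping $S:C\to C$ such that:*

(i) *the powers $S^n$ have a common Lipschitz constant;*

(ii) $\inf_{n\ge1}\inf_{x\in C}\|x-S^nx\|>0$;

(iii) *for each $\bar x\in C$,*
$$\lim_{n\to\infty}\sup_{x\in C}\Big[\langle S^nx-S^n\bar x,x-\bar x\rangle-\tfrac78\|x-\bar x\|^2\Big]=0.$$

*Moreover, $S$ is of type $\kappa$ for all $\kappa<1$ sufficiently close to $1$.*

The mapping $\sigma\Gamma$ already has properties (i) and (ii). The difficulty in (iii) is that $x$ may have mass in exactly the coordinates which its orbit reaches at time $n$. We therefore let the orbit carry a slowly fading record of its initial point. When it reaches a recorded coordinate, it turns away from the recorded vector.

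*Proof.* The construction and its verification take five steps.

**Step 1.** *The set $C$.*

Let $E=\mathbf R\times\ell^2$ with its Hilbert norm. For $u=(u^0,u')\in E$, put $\nu(u)=|u^0|+\|u'\|\ge\|u\|$. Let $V=\ell^2(\Lambda;E)$, and let $B$ be its closed unit ball. Let $H$ be the Hilbert space of pairs $(a,M)$, where $a\in V$ and $M:H_0\to V$ is a Hilbert–Schmidt operator. Such operators always carry the Hilbert–Schmidt norm. Set
$$C=\{(a,M):\|a\|\le1,\ \|M\|\le1,\ a_\lambda^0\ge0\text{ for all }\lambda\in\Lambda\}.$$
For $x=(a,M)\in C$, define
$$\xi(x)=\Gamma\big((\nu(a_\lambda))_{\lambda\in\Lambda}\big)\in X.$$
Let $L\ge1$ be a Lipschitz constant of $x\mapsto\xi(x)$, and put
$$K=64L^2,\qquad\varepsilon=\frac1{32K}.$$

**Step 2.** *The mapping $S$.*

For $u\in E\setminus\{0\}$, let $\zeta(u)=-\rho\big(u'/(\varepsilon\|u\|)\big)$. This unit vector is unchanged when $u$ is multiplied by a positive number. It equals $-u'/\|u'\|$ if $\|u'\|\ge\varepsilon\|u\|$. Thus in all cases
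$$\langle\zeta(u),u'\rangle\le\varepsilon\|u\|. \tag{4.1}$$
For $t\ge0$, put $g(t,0)=(t,0)$ and
$$g(t,u)=\big((t-K\|u\|)_+,\ \min\{t,K\|u\|\}\,\zeta(u)\big),\quad u\ne0.$$
Then
$$\nu(g(t,u))=t,\qquad\|g(t,u)-(t,0)\|\le2K\|u\|. \tag{4.2}$$
The mapping $g$ is Lipschitz, because $\|u\|\,\|\zeta(u)-\zeta(\tilde u)\|\le2\varepsilon^{-1}\operatorname{Lip}(\rho)\|u-\tilde u\|$.

Write $v\otimes\xi$ for the operator $h\mapsto\langle h,\xi\rangle v$. By (4.2), the formula
$$\varphi(\xi,v)=\big((g(\xi_\lambda,v_\lambda))_{\lambda\in\Lambda},\ v\otimes\xi\big)$$
defines a Lipschitz mapping $\varphi:X\times B\to C$.

Next, for $u\in E$ and $s\ge0$, let $\tau(u,s)=(1-s/\|u\|)_+u$, with $\tau(0,s)=0$. This mapping is nonexpansive in each variable. Given $x=(a,M)\in C$, form successively
$$\xi=\xi(x),\quad v=M\xi,\quad b_\lambda=\tau(a_\lambda,\xi_\lambda),\quad u_\lambda=\tfrac18b_\lambda+\tau\big(v_\lambda,\|b_\lambda\|/\varepsilon\big), \tag{4.3}$$
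and set $\psi(x)=(\xi,P_Bu)$. Then $\psi:C\to X\times B$ is Lipschitz, and
$$\|u_\lambda\|\le\tfrac18\|a_\lambda\|+\|v_\lambda\|,\qquad\|u\|\le\tfrac98. \tag{4.4}$$

If $x=\varphi(\xi,v)$, then (4.2) gives $\xi(x)=\xi$ and $\|a_\lambda\|\le\xi_\lambda$. Hence $M\xi=v$, $b=0$ and $u=v$. Thus $\psi\varphi$ is the identity of $X\times B$.

Finally, define
$$(Dv)_{m,i}=2^{-1/(i+1)}v_{m,i},\qquad G(\xi,v)=(\sigma\xi,Dv),\qquad S=\varphi G\psi.$$
Since $S^n=\varphi G^n\psi$ and $G$ is nonexpansive, (i) holds. Also $\xi(S^nx)=\sigma^n\xi(x)$, so (2.5) gives $\|x-S^nx\|\ge\sqrt2/L$. This proves (ii).

**Step 3.** *Splitting the inner product in* (iii).

Fix $\bar x=(\bar a,\bar M)\in C$. Let $x=(a,M)\in C$ be arbitrary, with the quantities (4.3), and put
$$\delta=\|x-\bar x\|,\quad N=M-\bar M,\quad t=\sigma^n\xi,\quad\bar t=\sigma^n\xi(\bar x),\quad w=D^nP_Bu.$$
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $x$.

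Let $\Pi_n$ be the coordinate projection of $V$ onto the indices in $\Lambda_n=\{(m,i):i\ge n\}$. The contractions $D^n$ and $\Pi_n$ tend strongly to zero. By dominated convergence, $\|D^n\bar M\|\to0$ and $\|\Pi_n\bar M\|\to0$. Using $v=N\xi+\bar M\xi$ and (4.4), we obtain
$$\|\Pi_na\|\le\delta+o(1),\qquad\|\Pi_nv\|\le\delta+o(1), \tag{4.5}$$
$$\|w\|\le\|D^nv\|+\tfrac18\|D^na\|\le\|N\xi\|+\tfrac18\delta+o(1). \tag{4.6}$$

We have $S^nx=\varphi(t,w)$ and $\|S^n\bar x-\varphi(\bar t,0)\|\to0$. The first components of $\varphi(t,w)$ and $\varphi(\bar t,0)$ are supported in $\Lambda_n$, and $\Pi_n\bar a\to0$. Consequently,
$$\langle S^nx-S^n\bar x,x-\bar x\rangle=\langle w,Nt\rangle+\sum_{\lambda\in\Lambda_n}J_\lambda+o(1), \tag{4.7}$$
where
$$J_\lambda=\langle g(t_\lambda,w_\lambda)-(\bar t_\lambda,0),\,a_\lambda\rangle.$$
By (2.5), $\xi$ and $t$ are orthonormal, so $\|N\xi\|^2+\|Nt\|^2\le\delta^2$. Together with (4.6), this yields
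$$\langle w,Nt\rangle\le\tfrac58\delta^2+o(1). \tag{4.8}$$

**Step 4.** *For every $\lambda\in\Lambda_n$,*
$$J_\lambda\le\frac{|t_\lambda-\bar t_\lambda|^2}{8L^2}+\frac1{32}\|a_\lambda\|^2+\frac3{32}\|v_\lambda\|^2. \tag{4.9}$$

If $a_\lambda=0$, there is nothing to prove. If $t_\lambda=0$, then $J_\lambda=-\bar t_\lambda a_\lambda^0\le0$. So assume that $a_\lambda\neq0$ and $t_\lambda>0$.

By (2.5), $\xi_\lambda=0$, and hence $b_\lambda=a_\lambda$. On $\Lambda_n$ the diagonal entries of $D^n$ are at least $1/2$. In view of (4.4), it follows that $w_\lambda=\eta u_\lambda$ for some $\eta\in[1/4,1]$. Put $d=|t_\lambda-\bar t_\lambda|$.

Suppose first that $\|a_\lambda\|\ge\varepsilon\|v_\lambda\|$. Then $w_\lambda=\eta a_\lambda/8$, so $\zeta(w_\lambda)=\zeta(a_\lambda)$ and
$$2L^2\|a_\lambda\|\le K\|w_\lambda\|\le K\|a_\lambda\|.$$
Using $\bar t_\lambda\ge0$, $0\le a_\lambda^0\le\|a_\lambda\|$ and (4.1), we get
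$$\begin{aligned}J_\lambda&\le\big[(t_\lambda-K\|w_\lambda\|)_+-\bar t_\lambda\big]a_\lambda^0+K\varepsilon\|a_\lambda\|^2\\&\le\big(d-2L^2\|a_\lambda\|\big)_+\|a_\lambda\|+\tfrac1{32}\|a_\lambda\|^2\le\frac{d^2}{8L^2}+\frac1{32}\|a_\lambda\|^2.\end{aligned}$$

Suppose now that $\|a_\lambda\|<\varepsilon\|v_\lambda\|$. Then
$$\|w_\lambda\|\le\tfrac18\|a_\lambda\|+\|v_\lambda\|-\|a_\lambda\|/\varepsilon\le\|v_\lambda\|,$$
and (4.2) gives
$$J_\lambda\le(d+2K\|v_\lambda\|)\,\varepsilon\|v_\lambda\|\le\varepsilon d^2+3K\varepsilon\|v_\lambda\|^2.$$
Since $\varepsilon\le1/(8L^2)$ and $3K\varepsilon=3/32$, this proves (4.9).

**Step 5.** *Conclusion.*

Sum (4.9) over $\Lambda_n$. By (4.5) and $\|t-\bar t\|\le L\delta$, the sum is at most $\frac14\delta^2+o(1)$. With (4.7) and (4.8), this proves (iii).

Let $L_1\ge1$ be a common Lipschitz constant of the powers, and let $1-1/(4L_1^2)\le\kappa<1$. Then
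$$\begin{aligned}e_{S^n}(\bar x,x)&=(1-\kappa)\|S^nx-S^n\bar x\|^2+2\kappa\langle S^nx-S^n\bar x,x-\bar x\rangle-(1+\kappa)\delta^2\\&\le\big(\tfrac14+\tfrac74\kappa-1-\kappa\big)\delta^2+o(1)\le o(1).\end{aligned}$$
Hence $S$ is of type $\kappa$. □

The class of mappings of type $\kappa$ grows with $\kappa$. Theorems 3.1 and 4.1 therefore have the following consequence.

**Corollary 4.2.** *There is $\kappa^*\in[\kappa_0,1)$ such that the statement "every continuous self-mapping of type $\kappa$ of a nonempty bounded closed convex subset of a real Hilbert space has a fixed point" is true for $0\le\kappa<\kappa^*$ and false for $\kappa^*<\kappa<1$.*

## 5. Amenable Semigroups

For amenable semigroups the critical constant can be found exactly, and it is smaller than for commutative ones. Sufficiency follows the radius reduction idea of [7, 8, 11]. The main point is that the resulting bound cannot be improved.

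**Theorem 5.1.** *For $\kappa\in[0,1)$, the following are equivalent. Here all actions are on nonempty bounded closed convex subsets of real Hilbert spaces.*

(i) $\kappa<1/3$.

(ii) *Every action of type $\kappa$ of a left amenable semigroup by continuous mappings has a common fixed point.*

(iii) *Every uniformly equicontinuous action of type $\kappa$ of a countable amenable semigroup has a common fixed point.*

*Proof.* Clearly (ii) implies (iii). We show that (i) implies (ii), and then give a counterexample to (iii) for $\kappa=1/3$.

**Step 1.** *Sufficiency.*

Fix $x\in C$, and put $z=\mu_sS_sx$, $f=\hat x-z$ and $d_t=S_tz-z$. Taking $\mu_s$ in $e_{S_t}(z,S_sx)\le c_t(z)$ gives
$$\|U_tf-d_t\|^2-\|f\|^2-\kappa\|f-U_tf+d_t\|^2\le c_t(z).$$
Both $f$ and $U_tf$ are orthogonal to the constants, so
$$(1-\kappa)\|d_t\|^2\le\kappa\|U_tf-f\|^2+c_t(z).$$
Take $\mu_t$, and apply (2.3) and Lemma 2.1(ii):
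$$\|\hat z-z\|^2\le\frac{2\kappa}{1-\kappa}\|f\|^2\le\frac{2\kappa}{1-\kappa}\|\hat x-x\|^2.$$
If $\kappa<1/3$, it follows that $\inf_{x\in C}\|\hat x-x\|=0$. Since $\|U_t\hat x-\hat x\|\le2\|\hat x-x\|$, Lemma 2.2 gives a common fixed point.

**Step 2.** *An amenable semigroup without a common fixed point.*

Let $C=\{x\in H_0^+:\|x\|\le1\}$. Obtain $R_nx$ from $Rx$ by setting the rows $m\le n$ equal to zero. For integers $n,j\ge1$ and $p\ge0$, define
$$T_{n,p,j}\,x=\sqrt{1-\|R_nx\|^2}\;\mathbf e_{n,p}+\sigma^jR_nx .$$
These mappings are distinct and uniformly equicontinuous. The values of $T_{n,p,j}$ belong to $X$ and are supported in the rows $m\ge n$. No unit vector has this support property for all $n$, so there is no common fixed point.

Since $R$ is the identity on $X$,
$$T_{n',p',j'}T_{n,p,j}=\begin{cases}T_{n,\,p+j',\,j+j'},&n'<n,\\ T_{n',\,p',\,j+j'},&n'\ge n.\end{cases} \tag{5.1}$$
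Thus the mappings form a countable semigroup $\Sigma$. Consider the finite sets
$$F_n=\{T_{n,p,j}:0\le p<n,\ 1\le j\le n\}.$$
For large $n$, multiplication on either side by a fixed element translates the parameters $(p,j)$ in $F_n$ by a fixed vector. Hence any weak\* cluster point of the uniform means on $F_n$ is invariant on both sides, and $\Sigma$ is amenable.

**Step 3.** *This action is of type $1/3$.*

Let $T=T_{n,p,j}$ and $x,y\in C$. Write $\mathbf e=\mathbf e_{n,p}$ and $h=R_ny$, and let $x^-$ be the part of $x$ in the rows $m<n$. Then
$$\|Ty-\mathbf e\|^2=2-2\sqrt{1-\|h\|^2}\le2\|h\|^2,$$
and, because $y\ge0$,
$$\langle y-x^-,Ty-\mathbf e\rangle\le\langle y,\sigma^jh\rangle .$$
Let $\alpha\ge\beta$ be the two largest entries of a row $m>n$ of $y$. Since $j\ge1$, the contribution of this row to $\langle y,\sigma^jh\rangle+2\|h\|^2$ is at most
$$\beta(\alpha-\beta)+2(\alpha-\beta)^2\le2\alpha^2.$$
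Summing over the rows gives
$$\langle y-x^-,Ty-\mathbf e\rangle+\|Ty-\mathbf e\|^2\le2\|y-x^-\|^2,$$
that is,
$$\big\|\tfrac13(y-x^-)+\tfrac23(Ty-\mathbf e)\big\|^2\le\|y-x^-\|^2.$$

For fixed $x$, both $\|x-x^-\|$ and $\|Tx-\mathbf e\|$ tend to zero as $n\to\infty$, uniformly in $p$ and $j$. By (2.1) with $\kappa=1/3$, the same is true of $c_T(x)$. By (5.1), every element of $T_{n,0,1}\Sigma$ has first index at least $n$. Therefore the action is of type $1/3$, and so of type $\kappa$ for every $\kappa\ge1/3$. □

## 6. Applications

We return to the common solution problem of [5]. Recall that $A:C\to H$ is *inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$ and all $x,y\in C$.

**Theorem 6.1.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be inverse-strongly monotone. Let $\{S_i\}$ be a commuting family of continuous self-mappings of $C$ which leave $\Omega(A,C)$ invariant, with $S_i$ of type $\kappa_i<1$. Suppose that, for each $i$, one of the following holds:*

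(a) $\kappa_i<\kappa_0$;

(b) *$\|S_i^{n+1}x-S_i^nx\|\to0$ for all $x\in C$.*

*Then $\Omega(A,C)\cap\bigcap_iF(S_i)$ is nonempty, closed and convex.*

*Proof.* Let $C'\subset C$ be nonempty, closed, convex and invariant under $S_i$. The restriction of $S_i$ to $C'$ is of type $\kappa_i$. It has a fixed point, by Theorem 3.1 in case (a), and by Lemma 2.2 applied to a constant sequence in case (b). Its fixed point set is closed and convex by Lemma 2.2(ii).

The set $\Omega(A,C)$ is the fixed point set of $P_C(I-\lambda A)$, which is nonexpansive for small $\lambda>0$. It is therefore nonempty, closed and convex. By commutativity, each $F(S_i)$ is invariant under the whole family. Induction now proves the assertion for finite families, and weak compactness proves it in general. □

Condition (b) is weaker than the asymptotic regularity assumed in [5, Theorem 3.1(v)]. Hence, on a bounded domain, the hypothesis $F(S)\cap\Omega(A,C)\ne\emptyset$ of that theorem holds whenever $S$ leaves $\Omega(A,C)$ invariant. Theorem 4.1, with $A=0$, shows that the alternative "(a) or (b)" cannot be omitted from Theorem 6.1.
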